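# Lazy Partition Refinement Without Witnesses: A Short Proof for the $L^\lambda$ Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howar and Steffen showed that their $L^\lambda$ algorithm learns an automaton with $n$ states and $k$ input symbols from $O(kn^2+n^2\log m)$ membership queries and $O(n)$ equivalence queries, where $m$ bounds the length of counterexamples. Their argument uses a pool of witnesses to show that every postponed refinement is carried out before the next equivalence query. We prove the theorem without this step. One invariant suffices: the learner never expands two words that reach the same state of the target. The proof covers acceptors, Moore machines, and Mealy machines, and it shows that the bounds still hold when the witnesses are thrown away.

**Keywords:** Active Automata Learning · Partition Refinement · Query Complexity

## 1 Introduction

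Efficient algorithms for active automata learning usually keep one access word per discovered state, together with tests that tell these words apart. The $L^\lambda$ algorithm of Howar and Steffen [5] is an exception. It adopts a new access word but does not add the suffix that proves the word to be new to its tests. Several access words may thus share a state of the hypothesis, and analyzing a counterexample may leave the hypothesis unchanged.

The analysis in [5] shows that this situation is temporary. Witnesses derived from a counterexample keep the learner working until every state has a single access word again. Both the definition of the hypothesis and the correctness argument rest on that fact.

We show that the theorem does not depend on it. Angluin's construction [1] yields a hypothesis however many access words a state has, and progress can be measured in the target, where the access words are distinct all along. So we never have to ask when a postponed refinement takes place. What remains is one lemma with a one-line calculation, followed by a count.

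**Outline.** Sections 2 and 3 fix notation and recall the learning model and earlier work. Section 4 states the algorithm and gives the proof. Section 5 follows a small run, and Sect. 6 compares our proof with the original one.

## 2 Regular Languages and Automata

Let $\Sigma$ be an alphabet of $k\ge 1$ symbols and $\epsilon$ the empty word. A *Moore machine* is a deterministic finite automaton with an output at every state. It maps a word to the output of the state reached. Acceptors of regular languages are Moore machines with outputs $0$ and $1$. A *Mealy machine* has an output at every transition and maps a nonempty word to the output of its last transition.

In both cases a machine computes a function $\mathcal L:D\to\Omega$, where $D=\Sigma^*$ for Moore machines and $D=\Sigma^+$ for Mealy machines. We write $E$ for the set of shortest words of $D$, so $E=\{\epsilon\}$ or $E=\Sigma$, respectively.

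**Definition 1.** Words $x,y\in\Sigma^*$ *agree on* $v\in D$ if $\mathcal L(xv)=\mathcal L(yv)$. They are *equivalent*, written $x\equiv y$, if they agree on all of $D$.

The number $n$ of classes of $\equiv$ is the number of states of the *canonical machine*, the smallest machine for $\mathcal L$, which is unique up to isomorphism [8].

## 3 MAT Learning

**MAT Model.** A minimally adequate teacher [1] knows $\mathcal L$. A *membership query* for $w$ returns $\mathcal L(w)$. An *equivalence query* for a machine $\mathcal H$ either confirms that $\mathcal H$ computes $\mathcal L$ or returns a *counterexample*, a word $w$ with $\mathcal H(w)\ne\mathcal L(w)$. Let $m\ge2$ bound the length of the teacher's counterexamples. Answers are cached, so no word is queried twice.

**Earlier Arguments.** Angluin [1] allows several access words per state and obtains the hypothesis as a quotient of consistent observations. Rivest and Schapire [9] keep one access word per state and find a new test by binary search on a counterexample. Isberner and Steffen [7] describe that search as finding two different neighbors in a 0/1 sequence. We use all three ideas. The abstract data structure below goes back to Balcázar et al. [2].

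The TTT [6] and $L^\#$ [10] algorithms need only $O(kn^2+n\log m)$ membership queries, but they use suffixes of counterexamples as tests. Wißmann [11] has formalized the bound for $L^\#$. As he points out, a learner that stops only with the teacher's consent is correct once its run is bounded, and we argue in the same way.

Dierl et al. [3] extend $L^\lambda$ to register automata, and their algorithm is optimized in [4]. They also argue by analyzing a counterexample repeatedly until a refinement occurs, and their bounds are not logarithmic in $m$. For the theorem considered here, we know of no proof other than that of [5].

## 4 The $L^\lambda$ Algorithm

We first restate the algorithm of [5] and check that each step can be carried out.

**Abstract Data Structure.** The learner keeps a prefix-closed set $Sp$ of *short prefixes*. The set $U=\{\epsilon\}\cup Sp\cdot\Sigma$ of *prefixes* is partitioned into *components*, and $[x]$ denotes the component of $x$. Each component $B$ has a set $V_B\subseteq D$ of suffixes. Initially $Sp$ is empty and the only component is $\{\epsilon\}$. Its suffix set $V_0$ is $\{\epsilon\}$ for Moore machines and empty for Mealy machines. Two procedures change these data.

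> **Procedure Expand$(x)$**, for a prefix $x$. Add $x$ to $Sp$. Then, for each $a\in\Sigma$:
>
> - If $xa$ agrees on $V_B$ with the members of some component $B$, add $xa$ to $B$.
> - Otherwise open the component $\{xa\}$. Choose its suffixes among those already in use. Include $V_0$ and, for each other component $B$, a word of $V_B$ on which $xa$ disagrees with the members of $B$. Call Expand$(xa)$.
>
> **Procedure Refine$(B,v)$.** Split $B$ according to the values $\mathcal L(xv)$ for $x\in B$, and give every part the suffixes $V_B\cup\{v\}$. While some part has no short prefix, expand one of its members.

With an observation table, one call of Refine splits all components by $v$. Nothing below is affected by this.

The procedures leave a short prefix in every component. Each way of placing or splitting prefixes also preserves the following property:

**(P)** Members of a component $B$ agree on $V_B$. Members of different components $B,B'$ disagree on some word of $V_B\cap V_{B'}$.

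In particular, *equivalent prefixes lie in the same component*.

**Conjectures.** Short prefixes $u,u'$ in one component are *inconsistent on* $a\in\Sigma$ if $[ua]\ne[u'a]$ or, for Mealy machines, if $\mathcal L(ua)\ne\mathcal L(u'a)$. By (P), there is then a $v\in V_{[ua]}\cup\{\epsilon\}$ with $\mathcal L(uav)\ne\mathcal L(u'av)$, and Refine$([u],av)$ separates $u$ from $u'$.

When there is no inconsistency, the *conjecture* $\mathcal H$ has the components as states, the initial state $[\epsilon]$, and the transitions
$$[u]\xrightarrow{\ a\ }[ua]\qquad(u\in Sp,\ a\in\Sigma).$$
A Moore conjecture outputs $\mathcal L(u)$ at $[u]$, and a Mealy conjecture outputs $\mathcal L(ua)$ on the transition shown. The choice of $u$ within its component does not matter, by consistency and, for Moore outputs, because $\epsilon\in V_{[u]}$.

By induction on length, every prefix $x$ leads to the state $[x]$. Hence
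$$\mathcal H(xv)=\mathcal H(yv)\qquad\text{for } x,y\in U \text{ with } [x]=[y] \text{ and } v\in D,\tag{1}$$
$$\mathcal H(ue)=\mathcal L(ue)\qquad\text{for } u\in Sp \text{ and } e\in E.\tag{2}$$

**Analyzing Counterexamples.** For a word $x$, let $As(x)$ be the set of short prefixes in the state of $\mathcal H$ reached by $x$. Call a split $x\cdot v$ of a word, with $v\in D$, *faulty* if $uv$ is a counterexample for some $u\in As(x)$. Testing a split takes at most $|As(x)|$ membership queries.

Suppose that a counterexample is given as $s\cdot z$, with $s\in Sp$ and $z\in D$. This split is faulty, since $s\in As(s)$. The last split of the word has its suffix in $E$ and is not faulty, by (2). Binary search between the two therefore finds a faulty split $x\cdot av$ whose neighbor $xa\cdot v$ is not faulty, and it tests at most $\lceil\log_2|z|\rceil$ splits. Let $u\in As(x)$ exhibit the fault. As $xa$ leads to $[ua]$, we have
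$$\mathcal L(uav)\ne\mathcal H(uav),\qquad \mathcal L(u'v)=\mathcal H(u'v)\quad\text{for all } u'\in Sp\cap[ua].\tag{3}$$
This is the selection condition of [5].

**The Learning Algorithm.** Algorithm 1 is the algorithm of [5] with its two outer loops written as one. An iteration of this loop is a *pass*. The set $C$ is the pool of witnesses.

```
Algorithm 1: The abstract L^λ algorithm

 1  Expand(ε);  C ← ∅
 2  loop
 3      while some u, u' ∈ Sp are inconsistent on some a ∈ Σ do
 4          Refine([u], av) for a v ∈ V_[ua] ∪ {ε} with L(uav) ≠ L(u'av)
 5      H ← the conjecture
 6      if C contains no counterexample to H then
 7          ask an equivalence query; if H is confirmed, return H
 8          C ← {ε·w}, where w is the teacher's counterexample
 9      analyze a counterexample from C, obtaining u, a, v as in (3)
10      C ← C ∪ {ua·v} ∪ {u'·v : u' ∈ Sp ∩ [ua]}
11      Expand(ua)
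```

Pool words are stored with the splits shown. In line 9, each of them therefore has the form $s\cdot z$, where $s\in Sp$ and $z\in D$ is a suffix of the teacher's latest counterexample. In particular, $|z|\le m$.

We have made four details of the pseudocode in [5] explicit:

- A new component draws on the suffixes already in use.
- Expand also compares with parts that still await a short prefix, as (P) requires.
- Line 10 adds $u'v$ for every $u'$ in (3).
- The binary search starts at the stored split. Remark 1 below covers a search over the whole word.

**Correctness and Complexity.** The following holds however the choices in the algorithm are made.

**Lemma 1.** *Whenever* Expand$(y)$ *is called, $y$ is not equivalent to any current short prefix.*

*Proof.* Suppose that $y\equiv u'$ with $u'\in Sp$. Then $u'\in[y]$ by (P). Line 1 and the two procedures expand only members of components without a short prefix, so the call comes from line 11 and $y=ua$. Using $ua\equiv u'$, the second half of (3), and (1) in turn, we get
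$$\mathcal L(uav)=\mathcal L(u'v)=\mathcal H(u'v)=\mathcal H(uav).$$
This contradicts the first half of (3). $\square$

**Theorem 1.** *$L^\lambda$ returns the canonical machine for $\mathcal L$ after at most $n$ equivalence queries and at most*
$$n^2\bigl(k+2+\lceil\log_2m\rceil\bigr)=O(kn^2+n^2\log m)$$
*membership queries. This remains true if arbitrary words are deleted from $C$ between passes.*

*Proof.* By Lemma 1, Expand is called at most $n$ times. By (P), there are at most $n$ components. Every call of Refine increases their number, so Refine is called at most $n-1$ times.

Line 1 and every complete pass call Expand, and every iteration of the inner loop calls Refine. The run thus ends after at most $n-1$ complete passes and at most $n$ equivalence queries. It can only end with a confirmed conjecture. That conjecture has at most $n$ states and is therefore canonical.

The procedures, the consistency checks, and the conjectures query only words $xv$, where $x\in U$ and $v$ is $\epsilon$ or a suffix passed to Refine. There are at most $(kn+1)n$ such words.

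All other queries concern counterexamples. A complete pass needs at most one for the teacher's word, at most $n$ for each of at most $\lceil\log_2m\rceil$ splits, and at most $n$ for the words of line 10. The total is at most
$$(kn+1)n+(n-1)\bigl(1+n\lceil\log_2m\rceil+n\bigr)\le n^2\bigl(k+2+\lceil\log_2m\rceil\bigr).$$
No step assumed that a word stays in $C$ from one pass to the next. $\square$

**Symbol Complexity.** Theorem 1 is now proved. Howar and Steffen also bound the total length of the membership queries. For $m\ge n$, their bound follows directly from the count above. For $m<n$, that count leaves an extra term $n^3\log m$. To remove it we do use the pool, and we assume for the rest of this section that nothing is deleted from it. The next lemma combines the witness argument of [5] with a count of suffixes.

**Lemma 2.** *No component ever contains more than $m+1$ short prefixes.*

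*Proof.* Let $s_0,\dots,s_r$ be the short prefixes of a component, oldest first, with $r\ge1$. Separated prefixes never meet again, so $s_j$ shared a component with $s_0,\dots,s_{j-1}$ when it was expanded. For $j\ge1$ it was therefore expanded in line 11, after an analysis that produced some suffix $v_j$. By (1) and (3),
$$\mathcal L(s_0v_j)=\dots=\mathcal L(s_{j-1}v_j)\ne\mathcal L(s_jv_j).$$
So $v_j$ determines $j$, and the $v_j$ are distinct.

By (1), every conjecture built since $s_1$ was expanded gives the pool words $s_0v_1$ and $s_1v_1$ the same value, and thus errs on one of them. No equivalence query has been asked in that time. Hence all $v_j$ are proper suffixes of one word of length at most $m$, and $r\le m$. $\square$

**Corollary 1.** *The membership queries of $L^\lambda$ contain $O(kn^3+n^2m\log m)$ symbols in total.*

*Proof.* Short prefixes have length below $n$, since $Sp$ is prefix-closed and $|Sp|\le n$. The $j$-th call of Refine uses a suffix of length at most $j$. The $O(kn^2)$ words $xv$ in the proof of Theorem 1 thus have length below $2n$. The other queries have length below $n+m$, and by Lemma 2 there are $O(n\min(n,m)\log m)$ of them. Finally, $\min(n,m)(n+m)\le2nm$. $\square$

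*Remark 1.* Starting the search at the stored split $s\cdot z$ excludes no outcome. Every prefix of $s$ is a short prefix, so all earlier splits are faulty. An implementation that nevertheless searches the whole word tests at most $\lceil\log_2(n+m)\rceil\le\log_2m+2n/m+1$ splits. By Lemma 2, the additional tests cost $O(n)$ queries per pass, which changes neither asymptotic bound.

## 5 Demonstration

Let $\Sigma=\{a\}$, and let the target accept $a^i$ exactly when $i \bmod 4=3$. The first conjecture rejects every word. Suppose that the teacher answers with $a^7$ and that the learner analyzes this word in both complete passes. The table shows the data at line 5 and the result of the analysis.

| Pass | $Sp$ | Components | $i$ with $a^i\cdot a^{7-i}$ faulty | Expanded |
|---|---|---|---|---|
| 1 | $\epsilon$ | $\{\epsilon,a\}$ | $0,4$ | $a$ |
| 2 | $\epsilon,a$ | $\{\epsilon,a,a^2\}$ | $0,1,4,5$ | $a^2$, then $a^3$ |
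| 3 | $\epsilon,a,a^2,a^3$ | $\{\epsilon,a^4\},\{a\},\{a^2\},\{a^3\}$ | – | – |

The conjecture is the same in the first two passes. The learner has still made progress, because $a$ reaches a new state of the target. Refinement happens only in the third pass, with the suffixes $a$ and $a^2$.

Now suppose that the pool is emptied after the first pass. The learner then submits the refuted conjecture again, with two short prefixes in its only component. The property on which the original proof relies fails in this run, but Theorem 1 applies. Indeed, whatever counterexample the teacher returns, Lemma 1 forces the learner to expand $a^2$.

## 6 Evaluation

As the algorithm is unchanged, we compare the proofs. Apart from counting queries, the proof of the theorem in [5] has three parts.

1. Its first lemma finds a new short prefix in a counterexample, following [9]. We keep this idea. It appears as the binary search for (3) and the calculation in Lemma 1. That the prefix found is inequivalent to all earlier ones is already observed in [5].
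2. Its second lemma distinguishes immediate from delayed refinement and follows the witnesses through repeated analyses, until each component has one short prefix. This is the part specific to lazy refinement. Our proof of Theorem 1 has no counterpart to it. The conjecture is well defined by the exit condition of line 3, and Lemma 1 looks at a single call of Expand.
3. A closing induction extends correctness of the final model from $U$ to all words. The bound on the number of passes makes this unnecessary.

The run without a pool in Sect. 5 shows that the second part is not hidden elsewhere in our argument, since its conclusion is false there. Our count also accounts for pool words being longer than $m$, which [5] does not discuss.

## 7 Conclusion

The query bounds for $L^\lambda$ follow from the fact that it expands at most one word per state of the target. The pool of witnesses limits the number of short prefixes in a component, which we used for the symbol bound. Correctness and the bounds of Theorem 1 do not require it, so an implementation may keep as many or as few witnesses as it likes.
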